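# Conic Covers Are Necessary for Planning with Tile-Coded Features, up to a Sharp Logarithmic Factor in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a discounted Markov decision process whose optimal value function lies in the span of $k$ basis functions, a planner need only inspect a set of states whose feature vectors conically cover all the others. We ask whether a small cover is also necessary. For every tile coding with $t$ tilings and smallest cover size $N$, we show that any planner must inspect $\Omega\big(N^{c/\log(2+t/\log N)}\big)$ states in the worst case, where $c>0$ is an absolute constant. The bound uses at most $\log N$ actions, holds whenever the effective horizon is at least $\log^3N$, and allows the transitions to be known. Hence, for $t=O(\log k)$, polynomially many queries suffice if and only if $N$ is polynomial in $k$. We show that the logarithm in the exponent and the restriction on $t$ are both sharp. The main step is a $2^{\Omega(v)}$ lower bound, with $v$ actions and horizon at least $v^3$, for every span that contains the affine functions of a $v$-dimensional cube.

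## I. Introduction

Planning in a large Markov decision process (MDP) is often approached by fixing $k$ basis functions and searching their span for an approximation to the optimal value function $J^*$. The approximate linear program (ALP) of Schweitzer and Seidmann [SS85] carries out this search with $k$ variables. De Farias and Van Roy [dFVR03] showed that its error is controlled by the distance from $J^*$ to the span. However, the ALP has a constraint for every state-action pair. The constraints can be handled efficiently for factored models of small induced width [GKPV03], and they can be sampled if one has access to a distribution derived from an optimal policy [dFVR04].

Lakshminarayanan, Bhatnagar and Szepesvári [LBS18] introduced a condition that involves the basis alone. In their linearly relaxed ALP (LRALP), constraints are kept at a *conic cover*: a set of states whose feature vectors generate a cone containing all feature vectors. For binary features, they observed that a cover needs one state for each distinct feature vector. They also suggested that bases with low-order interactions may need only a moderate number of constraints. Shariff and Szepesvári [SS20] obtained a simulator-based planner whose cost is polynomial in the size of the cover, which they call a core set; a related condition appears in [ZLKB19]. They asked whether a small core set is necessary for efficient planning.

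Known lower bounds show that some features are hard, but do not say whether the features a user has chosen are among them. The bounds of [DKWY20, LSW20] rely on approximation error. With exact representation, Weisz, Amortila and Szepesvári [WAS21] proved an exponential bound using exponentially many actions. Weisz, Szepesvári and György [WSG22] reduced the number of actions to a polynomial and obtained the bound $2^{\Omega(\min(k^{1/4},H^{1/2}))}$ at finite horizon $H$. Their features are specially designed, and they note that the construction does not immediately extend to discounting. Some growth in the number of actions is unavoidable, since TensorPlan [WAJ+21] uses polynomially many queries when that number is fixed.

The closest result to ours is the lower bound of [WAJ+21] for the *undiscounted* total cost criterion. It hides a goal at a corner of a grid, so that the distance to the goal is an affine function of the state. Discounting breaks this example: the Bellman equation acquires the term $(1-\alpha)J^*(s)$, which depends on the goal and would be visible at every state.

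Our main contribution is a converse to the conic cover guarantee that holds for *every* tile coding. This class includes all binary bases containing a constant, state aggregations, and factored bases made of local tables, on arbitrary finite state spaces.

- With $O(\log k)$ tilings, a cover of polynomial size is necessary and sufficient for polynomial query complexity.
- With any number of tilings, the same holds with "quasi-polynomial" in place of "polynomial".
- With $\omega(\log k)$ tilings, polynomial query complexity is possible without a cover of polynomial size.

For these bases, and with queries as the measure of cost, this answers the question of [SS20]. We also show that additive bases need exponentially many queries in the number of factors, and we give a weaker bound for arbitrary real features in terms of packing numbers. The lower bounds use a number of actions, and need a horizon, that are only polylogarithmic in the number of states.

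## II. Background

An MDP has a finite state space $\mathcal S$, $A$ actions, rewards $g_a(s)\in[0,1]$, transition matrices $P_a$ and a discount factor $\alpha\in(0,1)$. We write $H=1/(1-\alpha)$ for the effective horizon and $J_u$ for the value function of a policy $u$. The optimal value function $J^*$ is the unique fixed point of
$$(Tf)(s)=\max_a\{g_a(s)+\alpha(P_af)(s)\}.$$

A feature map is a function $\phi=(\phi_1,\dots,\phi_k):\mathcal S\to\mathbb R^k$, and $X$ denotes the span of $\phi_1,\dots,\phi_k$. **We assume throughout that $X$ contains the constant functions.** Let $f^\circ\in X$ minimize $\|f-J^*\|_\infty$, and let $\varepsilon$ be the minimum. The MDP is *realizable* if $\varepsilon=0$.

The Bellman residual $B_s(f)=f(s)-(Tf)(s)$ satisfies
$$|B_s(f)-B_s(f')|\le2\|f-f'\|_\infty,\qquad\text{and so}\qquad |B_s(f^\circ)|\le2\varepsilon. \tag{1}$$
Since $Tf-Tf'\le\alpha\max(f-f')$, we also have
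$$B_s(f)-B_s(f')\ge\frac{\max(f-f')}{H}\qquad\text{whenever $s$ maximizes $f-f'$.} \tag{2}$$

Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

## III. The Planning Problem

We follow the access model of [LBS18]. The planner knows $\phi$, the action set and $\alpha$. *Inspecting* a state $s$ reveals $g_a(s)$ and $(P_a\phi_i)(s)$ for all $a$ and $i$, that is, all the ALP constraints at $s$. States may be chosen adaptively and at random.

Let $Q(\phi,A,H)$ be the least $q$ for which some planner has the following guarantee. Given any state $s_0$ of any realizable MDP with at most $A$ actions and horizon $H$, it inspects at most $q$ states and, with probability at least $2/3$, estimates $J^*(s_0)$ to within $H/5$. A family of feature maps is *tractable* if $Q$ is bounded by a polynomial in $k$, $A$ and $H$.

An LRALP with $m$ constraints is given by a distribution $\mu$ on states and nonnegative weights $w_1,\dots,w_m$ on state-action pairs. It minimizes $\mu^\top f$ over $f\in X$ subject to
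$$\sum_{s,a}w_j(s,a)\big(f(s)-g_a(s)-\alpha(P_af)(s)\big)\ge0,\qquad j=1,\dots,m.$$

The following upper bound is a version of the guarantees in [LBS18, SS20].

**Proposition III.1.** *Let $\mathcal S_0$ contain one state for each distinct feature vector. Then*
$$\min\{f(s_0):f\in X,\ B_s(f)\ge0\text{ for all }s\in\mathcal S_0\}$$
*is within $(2H+1)\varepsilon$ of $J^*(s_0)$. In particular, $Q(\phi,A,H)\le|\mathcal S_0|$.*

*Proof.* By (1), $f^\circ+2H\varepsilon$ is feasible. If $f$ is feasible, then $f^\circ-f$ has a maximizer in $\mathcal S_0$, and (2) gives $f\ge f^\circ-2H\varepsilon$. ∎

All our lower bounds come from the following property.

**Definition III.2.** The map $\phi$ *hides rewards at level $\beta$*, with $A$ actions and horizon $H$, if there are fixed transition matrices for at most $A$ actions and a random reward function such that:

1. for every outcome of the rewards, $J^*\in X$ and $J^*\ge H/2$ at all states;
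2. each fixed state has a nonzero reward with probability at most $\beta$.

**Proposition III.3.** *Suppose that $\phi$ hides rewards at level $\beta$ with $A$ actions and horizon $H$. The following hold even if the transitions are known. Statements (b)–(d) refer to the random MDP of Definition III.2 and any initial state.*

*(a) $Q(\phi,A,H)\ge1/(3\beta)$.*

*(b) A policy computed from $q$ inspections has expected value at most $(q+1)\beta H$.*

*(c) A controller that inspects $q$ states before each action has expected return at most $(q+1)\beta H^2$.*

*(d) Consider an LRALP with $m$ constraints whose weights, sparse or not, are independent of the rewards. With probability at least $1-4m\beta$, it is unbounded or each of its solutions $f$ has $\mu^\top(J^*-f)\ge H/4$.*

*Proof.* The MDP with the same transitions and zero rewards is realizable, with $J^*=0$. Run the planner on it and on the random MDP, using the same internal randomness. The first run is independent of the rewards. Hence the two runs agree through $q$ inspections, except with probability $q\beta$.

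For (a), a correct planner answers at most $H/5$ with probability at least $2/3$ in the first run. It does so with probability at most $1/3$ in the second. Thus $q\beta\ge1/3$.

For (b), the policy from the first run has expected value at most $\beta H$ under the random rewards. Disagreement between the runs adds at most $q\beta H$.

For (c), couple the transitions as well. By time $\tau\ge0$, the first run has inspected or visited at most $(q+1)(\tau+1)$ states. The expected reward of the second run at time $\tau$ is therefore at most $(q+1)(\tau+1)\beta$, and $\sum_\tau(\tau+1)\alpha^\tau=H^2$.

For (d), normalize each nonzero $w_j$ to have sum one. The constant function $H/4$ satisfies the $j$th constraint if $\sum_{s,a}w_j(s,a)g_a(s)\le1/4$. By Markov's inequality, this fails with probability at most $4\beta$. ∎

When the transitions are known, an inspection can reproduce any number of simulator calls at that state. The lower bounds therefore apply to planners with a simulator as well.

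## IV. Main Results

The *cube dimension* $v(\phi)$ is the largest $v$ for which there are functions $\chi_1,\dots,\chi_v\in X$, with values in $[-1,1]$, such that every vector in $\{-1,1\}^v$ equals $(\chi_1(s),\dots,\chi_v(s))$ for some state $s$. For binary features, it is at least the VC dimension of the set of feature vectors.

**Theorem IV.1 (Cubes hide rewards).** *There are absolute constants $c>0$ and $v_0$ such that, if $v(\phi)\ge v\ge v_0$ and $H\ge v^3$, then $\phi$ hides rewards at level $2^{-cv}$ with $v$ actions and horizon $H$.*

The proof is given in Section V. It adds no states and does not alter the features.

As an example, let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$, and suppose that $X$ contains a nonconstant function of each factor. Rescaling these functions shows that $v(\phi)\ge n$. Thus, with $n$ actions and $H\ge n^3$, planning needs $2^{\Omega(n)}$ inspections. This covers separable bases, ANOVA expansions of any order, and polynomials in the lengths of $n$ finite queues. The favourable separable example of [LBS18] leaves the constant function out of the span. Once it is included, a low order of interaction does not keep the number of constraints small.

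If $X$ contains *all* functions of each single factor, then
$$v(\phi)\ge\sum_i\lfloor\log|\mathcal S_i|\rfloor\ge\tfrac12\log|\mathcal S|.$$
With $A\ge\log|\mathcal S|$ and $H\ge\log^3|\mathcal S|$, the lower bound is then a fixed power of the number of states.

We now turn to covers. A *tile coding* with $t$ tilings consists of $t$ arbitrary partitions of $\mathcal S$. The basis functions are the indicators of the parts, called *tiles*. We let $k$ be any upper bound on the number of tiles, padding the basis with zero functions if needed. A basis of $t$ binary functions and a constant has the same span as a tile coding with $t$ tilings.

Let $N$ be the number of distinct feature vectors. Every feature vector has exactly $t$ ones, so none is a nonnegative combination of the others. Hence **$N$ is exactly the size of the smallest conic cover.**

**Theorem IV.2 (Covers are necessary).** *For a tile coding with $t$ tilings and $N\ge2$ distinct feature vectors, put*
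$$\kappa=\frac{\log N}{\log(2+t/\log N)}.$$
*Then $v(\phi)\ge\kappa/100$. Consequently, for all $A\ge\log N$ and $H\ge\log^3N$,*
$$c\,2^{c\kappa}\le Q(\phi,A,H)\le N.$$

*Proof.* Record a state by the word of length $t$ that lists its tiles. This gives a set $V$ of $N$ words. For a tuple $d=(d_1,\dots,d_t)$ of positive integers, call a nonempty set of words a *$d$-tree* if, for each $i$, each of its prefixes of length $i-1$ extends to exactly $d_i$ of its prefixes of length $i$.

*Step 1: $V$ contains a large tree.* Let $\mathcal D(V)$ be the set of $d$ for which $V$ contains a $d$-tree. We claim that $|\mathcal D(V)|\ge|V|$; the argument is the one used for order-shattering [ARS02]. The case $t=0$ is trivial. For $t\ge1$, let $V_j$ be the set of prefixes of length $t-1$ with at least $j$ extensions in $V$. Then $\sum_j|V_j|=|V|$, and $d\in\mathcal D(V_j)$ implies $(d,j)\in\mathcal D(V)$. The claim follows by induction.

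Let $\Pi$ be the largest value of $\prod_id_i$ on $\mathcal D(V)$. For any $p\ge2$,
$$N\le\sum_{d\in\mathcal D(V)}\Big(\frac{\Pi}{\prod_id_i}\Big)^p\le\Pi^p\Big(\sum_{j\ge1}j^{-p}\Big)^t\le\Pi^p(1+3\cdot2^{-p})^t.$$
Thus $\log N\le p\log\Pi+5t2^{-p}$. Take $p=3\log(2+t/\log N)$. Since $(2+x)^3\ge27x$ for $x\ge0$, the last term is at most $\frac15\log N$. Therefore $\log\Pi\ge4\kappa/15$.

*Step 2: a large tree yields a cube.* Fix a $d$-tree in $V$ with $\prod_id_i=\Pi$. Put $b_i=\lceil\log d_i\rceil$ and $b=\sum_ib_i$, so that $\log\Pi\le b\le2\log\Pi$. Label every tile of the $i$th tiling independently with a uniform string in $\{0,1\}^{b_i}$. The expected number of distinct labels on $d_i$ distinct tiles is at least
$$d_i-\binom{d_i}{2}2^{-b_i}\ge\frac{d_i+1}{2}\ge\sqrt{d_i}.$$

Let $Z_i$ be the number of distinct label sequences of the length-$i$ prefixes of the tree. Condition on the labels of the first $i-1$ tilings, and choose one prefix for each of the $Z_{i-1}$ sequences. Extending these prefixes gives $\mathbb EZ_i\ge\sqrt{d_i}\,\mathbb EZ_{i-1}$. Hence some labelling produces at least $\sqrt\Pi\ge2^{b/4}$ distinct strings in $\{0,1\}^b$.

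The binary entropy of $1/25$ is less than $1/4$, so $\sum_{j\le b/25}\binom bj<2^{b/4}$. By the Sauer–Shelah lemma [Sau72], there is a set of more than $b/25$ bit positions on which all patterns occur. Each bit is a function of the tile in a single tiling, so it belongs to $X$. Hence $v(\phi)\ge b/25\ge\kappa/100$.

Finally, $v(\phi)\le\log N$. If $v(\phi)\ge v_0$, the lower bound follows from Theorem IV.1 and Proposition III.3. Otherwise it follows from $Q\ge1$ after decreasing $c$. The upper bound is Proposition III.1. ∎

**Corollary IV.3.** *Consider any family of tile codings.*

*(a) If $t=O(\log k)$, the family is tractable if and only if $N=k^{O(1)}$.*

*(b) For unrestricted $t$, tractability implies $N=k^{O(\log k)}$. Moreover, $Q$ is quasi-polynomially bounded in $k,A,H$ if and only if $N$ is quasi-polynomially bounded in $k$.*

*Proof.* Sufficiency follows from $Q\le N$. For necessity, note that $\log N\le k$, so Theorem IV.2 gives $\kappa=O(1+\log Q(\phi,k,k^3))$. For (a), either $N<2^t$ or $\log N\le\kappa\log3$. For (b), $t\le k$ gives $\log N\le\kappa\log(2+k)$. ∎

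The next result shows that the denominator of $\kappa$ cannot be removed. The reason is that an adaptive planner can work with a set of states that captures only one of the two extremes of each function in the span.

**Theorem IV.4 (Sharpness).** *For all integers $1\le d\le t/2$, there is a state space $\mathcal S\subseteq\{0,1\}^t$ whose $t$ coordinate tilings have $N\ge(t/d)^d$ and the following property. For all $A$, $H$ and $\eta\in(0,H]$, a deterministic planner inspects at most*
$$C\big(t^24^d+tH^2/\eta\big)$$
*states and returns $f\in X$ with $\|f-J^*\|_\infty\le\eta+\varepsilon$, in every MDP with $\varepsilon\le\eta/(256tH^2)$.*

*Proof. The state space.* Let $V_0$ consist of the binary vectors with at most $d$ ones. Halfspaces in $\mathbb R^t$ have VC dimension $t+1$. By the $\epsilon$-net theorem [HW87], there is a set $Y\subseteq\{0,1\}^t$ of size at most $Ct^24^d$ that meets every halfspace of uniform probability at least $2^{-2d-1}$. Let $\mathcal S=V_0\cup Y$. Then $N\ge\binom td\ge(t/d)^d$, and $X$ consists of the affine functions.

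We claim that *every $f\in X$ attains its maximum or its minimum on $Y$*. Write $f(x)=\theta_0+\sum_i\theta_ix_i$. Choose a maximizer $x^+$ and a minimizer $x^-$ of $f$ over $V_0$, and let $K$ be the union of their supports, so that $|K|\le2d$.

For uniform $x\in\{0,1\}^t$, suppose first that $\sum_{i\notin K}\theta_ix_i\ge0$ with probability at least $1/2$. Independently, $x$ agrees with $x^+$ on $K$ with probability at least $4^{-d}$. Hence $Y$ meets the halfspace $\{f\ge f(x^+)\}$, and the maximum over $\mathcal S$ is attained on $Y$. Otherwise the sum is nonpositive with probability at least $1/2$, and the same argument with $x^-$ applies to the minimum.

*The planner.* Put $k=2t$, $\rho=\eta/(8H)$ and $\xi=\rho/(8kH)$, so that $2\varepsilon\le\xi$. The planner inspects $Y$ and maintains the set
$$\mathcal F=\{f\in X:\ \|f\|_\infty\le2H,\ |B_s(f)|\le\xi\text{ for all inspected }s\}.$$
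By (1), $f^\circ\in\mathcal F$ at all times. While there are $f,f'\in\mathcal F$ with $\max(f-f')>\eta$, the planner inspects a maximizer of $f-f'$. When no such pair remains, it returns any member of $\mathcal F$, which has the stated accuracy.

*The number of rounds.* By (2), in round $j$ one member $f_j$ of the pair has $|B_s(f_j)|>4\rho$ at the inspected state $s$. By (1), $f_j$ is at distance at least $\rho$ from all later members of $\mathcal F$. Thus $\|f_i-f_j\|_\infty\ge\rho$ for $i\ne j$.

After exchanging $i$ and $j$ if necessary, $f_j-f_i$ attains its maximum on $Y$. Both residuals there have absolute value at most $\xi$. So (2) gives
$$f_i-f_j\ge-2\xi H=-\rho/(4k).$$

Choose states $s_1,\dots,s_{k'}$, with $k'\le k$, whose feature vectors form a basis of maximal volume for the span of $\phi(\mathcal S)$. By Cramer's rule, $\|f\|_\infty\le\sum_l|f(s_l)|$ for $f\in X$. It follows that
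$$\sum_l(f_i-f_j)(s_l)\ge\rho-2k\cdot\frac{\rho}{4k}=\frac\rho2.$$
The numbers $\sum_lf_j(s_l)$ are therefore $\rho/2$-separated, and they lie in $[-2kH,2kH]$. Hence there are at most $64kH^2/\eta+1$ rounds. ∎

In this example $\log N\ge d\log(t/d)\ge d$, so $\log(2+t/\log N)\le2\log(t/d)$ and $\kappa\ge d/2$. If $d\ge\log t$ and $H$ is polynomial in $t$, then $Q=2^{O(d)}=2^{O(\kappa)}$. The exponent in Theorem IV.2 is thus optimal up to a constant factor.

Next, take any $t=t(k)\le k/2$ with $t/\log k\to\infty$, and let $d=\lceil\log k\rceil$. The resulting family is tractable, yet $N=k^{\omega(1)}$. So the hypothesis $t=O(\log k)$ in Corollary IV.3 cannot be weakened. The planner of Theorem IV.4 is efficient in queries; we make no claim about its running time.

Our last result applies to arbitrary real features, with a weaker exponent. It is also proved in Section V.

**Theorem IV.5 (Real features).** *Suppose that $\|\phi(s)\|_2\le1$ for all $s$, and that $N_\rho$ of the feature vectors are at pairwise Euclidean distance at least $\rho$. Then, for suitable absolute constants, the conclusion of Theorem IV.1 holds for every integer $v$ with*
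$$v_0\le v\le c(\rho^2\log N_\rho)^{1/5}$$
*and every $H\ge v^3$.*

## V. Proofs of Theorems IV.1 and IV.5

We construct a random $z\in\{-1,0,1\}^n$ and a function $J_z\in X$ that depends affinely on $z$. At each state, many actions $i$ will have Bellman slack proportional to $1\pm z_i$. Except with exponentially small probability, one of these slacks is zero, and the Bellman equation then holds there without any reward. Expanding features by $1/\alpha$ to cancel the discount is an idea from lower bounds for batch reinforcement learning [AJX20, Zan21]. Here it must be done at every state, including the extreme ones. To make this possible, we confine $z$ to a subspace with no nearly sparse vectors.

**Lemma V.1.** *There is an absolute constant $\delta\in(0,1/2)$ such that the following holds for every positive multiple $n$ of $300$. There are a set $I\subseteq[n]$ with $|I|\ge n/2$, a subspace $E\subseteq\mathbb R^n$ of vectors supported on $I$, and a random $z\in E\cap\{-1,0,1\}^n$ such that:*

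*(i) $\|x\|_1\le3\sum_{i\notin U}|x_i|$ for all $x\in E$ and all $U\subseteq[n]$ with $|U|\le\delta n$;*

*(ii) for all $G\subseteq I$ and all signs $(\sigma_i)_{i\in G}$,*
$$\Pr(z_i\ne-\sigma_i\text{ for all }i\in G)\le(7/8)^{|G|}.$$

Part (i) is the expander argument of Berinde et al. [BGI+08]. Part (ii) uses a conditioning device from communication complexity [GLM+16].

*Proof.* Let $r=n/300$. Form an $r\times n$ matrix $M$ in which each column is the sum of eight standard basis vectors, all drawn independently and uniformly. If $j$ given columns touch fewer than $6j$ rows, then at least $2j$ of their $8j$ draws repeat an earlier row. The probability that this happens for some set of at most $\delta n$ columns is at most
$$\sum_{1\le j\le\delta n}\Big(\frac{en}{j}\Big)^j2^{8j}\Big(\frac{8j}{r}\Big)^{2j}\le\sum_{j\ge1}\big(2^{14}e\,300^2\delta\big)^j,$$
which is less than one for small $\delta$. Fix $M$ for which it does not happen.

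Let $Mx=0$ and $|U|\le\delta n$. Order $U$ by decreasing $|x_i|$ and list the draws column by column. Let $a_i$ count the draws of column $i$ that hit a new row. In each row, bound the absolute value of the sum from below by that of its first term minus those of the others. This gives
$$\|Mx_U\|_1\ge\sum_{i\in U}(2a_i-8)|x_i|\ge4\|x_U\|_1.$$
The last step is summation by parts, since the first $j$ of the $a_i$ sum to at least $6j$. Also $\|Mx_U\|_1=\|Mx_{U^c}\|_1\le8\|x_{U^c}\|_1$. Thus (i) holds on $\ker M$.

For $y\in\{0,1\}^n$, the vector $My$ has nonnegative integer entries with sum at most $8n$. It therefore takes at most
$$\binom{8n+r}{r}\le(2401e)^r\le2^{n/20}$$
values. So $My$ is constant on some set $\mathcal Y_0$ of at least $2^{0.95n}$ binary vectors.

Choose a maximal set $K\subseteq[n]$ for which at least a $2^{-0.9|K|}$ fraction of $\mathcal Y_0$ shares one pattern on $K$; the empty set qualifies. Let $\mathcal Y$ consist of the vectors of $\mathcal Y_0$ with that pattern. From $2^{n-|K|}\ge|\mathcal Y|\ge2^{0.95n-0.9|K|}$ we get $|K|\le n/2$. Set $I=[n]\setminus K$. By maximality, every pattern on a set $G\subseteq I$ has frequency at most $2^{-0.9|G|}$ in $\mathcal Y$.

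Let $E=\{x\in\ker M:x_K=0\}$, and let $z=y-y'$ with $y,y'$ independent and uniform in $\mathcal Y$. The event in (ii) allows three values of $(y_i,y'_i)$ for each $i\in G$. Its probability is at most $(3\cdot2^{-1.8})^{|G|}\le(7/8)^{|G|}$. ∎

We record a consequence of (i):
$$\text{every nonzero $x\in E$ has more than $\delta n$ coordinates with }|x_i|\ge\frac{\|x\|_1}{4n}. \tag{3}$$
Indeed, the remaining coordinates carry at most a quarter of $\|x\|_1$.

The next lemma reduces the construction of the MDP to an inequality.

**Lemma V.2.** *Let $\Lambda:E\to X$ be linear, and put $h(x)=\max_s(\Lambda x)(s)$. Suppose that $h(x)\le1/3$ whenever $\|x\|_\infty\le1$. Suppose also that each state $s$ has a set $G_s\subseteq I$ with $|G_s|\ge\delta n/4$, and signs $\sigma_{s,i}$, such that*
$$h(x)-\sigma_{s,i}x_i\le H\big(h(x)-(\Lambda x)(s)\big)\qquad\text{for all }x\in E,\ i\in G_s. \tag{4}$$
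*Then $\phi$ hides rewards at level $(7/8)^{\delta n/4}$ with $n+1$ actions and horizon $H$.*

*Proof.* Inequality (4) is equivalent to
$$(\Lambda x)(s)-(1-\alpha)\sigma_{s,i}x_i\le\alpha h(x). \tag{5}$$
By the separation theorem, a linear functional on $E$ that is bounded above by $h$ is a convex combination of the functionals $x\mapsto(\Lambda x)(s')$. Hence there is a distribution $P_i(s,\cdot)$ on $\mathcal S$ with
$$(\Lambda x)(s)-\alpha(P_i\Lambda x)(s)=(1-\alpha)\sigma_{s,i}x_i\qquad\text{for all }x\in E. \tag{6}$$
The actions are $0,1,\dots,n$. At $s$, an action $i\in G_s$ moves according to $P_i(s,\cdot)$, and all other actions stay at $s$. These transitions do not depend on $z$.

Let $J_z=\frac{3H}{4}(1+\Lambda z)\in X$. Since $h(\pm z)\le1/3$, we have $H/2\le J_z\le H$. Call $s$ *marked* if $z_i\ne-\sigma_{s,i}$ for all $i\in G_s$. At a marked state, give action $0$ the reward $J_z(s)/H\in[0,1]$. All other rewards are zero. By Lemma V.1(ii), each state is marked with probability at most $(7/8)^{\delta n/4}$.

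It remains to check that $J_z=TJ_z$. For $i\in G_s$, (6) gives
$$J_z(s)-\alpha(P_iJ_z)(s)=\tfrac34(1+\sigma_{s,i}z_i)\ge0.$$
The actions that stay at $s$ also have nonnegative slack. At an unmarked state some $i\in G_s$ has zero slack, and at a marked state action $0$ does. Thus $J^*=J_z$. ∎

To obtain (4) on a cube, we let each coordinate of the cube encode a comparison between two entries of $x$. The comparisons follow the edges of an expander, so that many others can be inferred by transitivity. This idea is borrowed from approximate sorting in one round [AKSS89]. The next lemma uses the standard removal of a maximal non-expanding set.

**Lemma V.3.** *Let $L=16/\delta$. There is a constant $D$ such that, for all large $n$, there are a graph on $[n]$ of maximum degree at most $D$ and an integer $R$ with $L^R\le L^2\sqrt n$ that have the following property. Every $G\subseteq[n]$ with $|G|\ge\delta n/2$ contains at least $\delta n/4$ vertices, from each of which all but $\delta n/2$ vertices can be reached by paths of length at most $R$ that stay in $G$ except possibly at their last vertex.*

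*Proof.* Let $\gamma=\delta/(8(2L^2+1))$ and $m=\lceil\gamma n\rceil$. For $n\ge1/\gamma$ we have $(2L^2+1)m\le\delta n/4$.

Take $\lceil2/\gamma^2\rceil$ independent random permutations $\pi$ and join each $i$ to each $\pi(i)$, discarding loops. The degrees are at most $D=2\lceil2/\gamma^2\rceil$. One permutation maps a given $m$-set entirely outside another with probability at most $(1-m/n)^m\le e^{-\gamma^2n}$. A union bound over at most $4^n$ pairs gives a graph in which any two disjoint $m$-sets are joined by an edge. In this graph, any set of at least $m$ vertices, together with its neighbours, misses fewer than $m$ vertices.

For $U\subseteq G$, let $\Gamma(U)$ consist of $U$ and its neighbours in $G$. Let $Z\subseteq G$ be a largest set with $|Z|\le2m$ and $|\Gamma(Z)|\le L^2|Z|$. If $|Z|\ge m$, then $|\Gamma(Z)|>|G|-m\ge2L^2m$, a contradiction. So $|Z|<m$, and $|G\setminus Z|\ge\delta n/4$.

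For nonempty $U\subseteq G\setminus Z$ with $|U|\le m$, the choice of $Z$ gives $|\Gamma(Z\cup U)|>L^2(|Z|+|U|)$. Hence $|\Gamma(U)\setminus Z|>L^2|U|$. Balls in the graph induced on $G\setminus Z$ therefore grow by a factor of at least $L^2$ per step until they have more than $m$ vertices. This takes at most $\lceil\log_{L^2}n\rceil$ steps. One further step reaches all but $m$ vertices of $[n]$. Take $R=\lceil\log_{L^2}n\rceil+1$. ∎

*Proof of Theorem IV.1.* Let $n$ be the largest multiple of $300$ with $(2D+1)n\le v$. Take $E$ from Lemma V.1 and the graph from Lemma V.3. Consider the linear forms
$$x_i\quad(i\in[n]),\qquad Lx_i+x_j\ \text{ and }\ Lx_i-x_j\quad\text{(for each ordered pair $(i,j)$ of neighbours)}.$$
There are at most $v$ of them. Assign to each form $\ell$ its own function $\chi_\ell$ from the definition of cube dimension. Put
$$C_1=1+2D(L+1),\qquad\lambda=\frac1{3C_1L^2n^{3/2}},\qquad\Lambda x=\lambda\sum_\ell\ell(x)\chi_\ell.$$
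Since all sign patterns occur,
$$h(x)=\lambda\sum_\ell|\ell(x)|\le\lambda C_1\|x\|_1. \tag{7}$$
In particular, $h(x)\le1/3$ when $\|x\|_\infty\le1$. For $v_0$ large enough, $H\ge v^3$ also implies $H\lambda\ge2n$.

Fix a state $s$ and define
$$\Delta(x)=\frac{h(x)-(\Lambda x)(s)}{\lambda}=\sum_\ell\big(|\ell(x)|-\chi_\ell(s)\ell(x)\big).$$
To verify (4), it suffices to find at least $\delta n/4$ indices $i\in I$, and signs $\sigma_i$, with
$$h(x)\le\sigma_ix_i+2n\Delta(x)\qquad\text{for all }x\in E. \tag{8}$$

Let $\sigma_\ell$ be the sign of $\chi_\ell(s)$, taken as $+1$ at zero. Every term of $\Delta(x)$ is nonnegative. If $\sigma_\ell\ell(x)<0$, the term of $\ell$ is at least $|\ell(x)|$. So $\sigma_\ell\ell(x)\ge-\Delta(x)$ for all $\ell$ and $x$. Writing $\sigma_i$ for the sign attached to the form $x_i$, we obtain
$$|x_i|\le\sigma_ix_i+2\Delta(x). \tag{9}$$
Now consider an ordered pair $(i,j)$ of neighbours. If its two forms have the same sign, then
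$$|x_j|\le L|x_i|+\Delta(x)\qquad\text{for all }x\in E. \tag{10}$$
If they have opposite signs, then
$$L|x_i|\le|x_j|+\Delta(x)\qquad\text{for all }x\in E. \tag{11}$$
Which alternative holds depends only on $s$. A single vector violating (11) therefore establishes (10) on all of $E$.

*Case 1: $\|x\|_1\le n\Delta(x)$ for all $x\in E$.* By (7), $h(x)-\sigma_ix_i\le2\|x\|_1$. So (8) holds for every $i\in I$.

*Case 2: otherwise.* By homogeneity, some $y\in E$ has $\|y\|_1=n$ and $\Delta(y)<1$. Let
$$F=\{j:|y_j|>L/8\},\qquad G=\{i:1/4\le|y_i|\le L/8\}\subseteq I.$$
Then $|F|\le8n/L=\delta n/2$, so (3) gives $|G|\ge\delta n/2$. If $i\in G$ and $j\notin F$ are neighbours, then
$$L|y_i|\ge L/4\ge L/8+1>|y_j|+\Delta(y).$$
So (10) holds for $(i,j)$. Since $L\ge2$, it implies
$$|x_j|+\Delta(x)\le L\big(|x_i|+\Delta(x)\big)\qquad\text{for all }x\in E.$$

Let $i$ be one of the $\delta n/4$ vertices of $G$ supplied by Lemma V.3. Apply the last inequality along the paths from $i$ that end outside $F$. For all $j$ outside a set of size at most $\delta n$, and all $x\in E$, this gives $|x_j|\le L^2\sqrt n\,(|x_i|+\Delta(x))$. By Lemma V.1(i) and (9),
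$$\|x\|_1\le3L^2n^{3/2}\big(\sigma_ix_i+3\Delta(x)\big).$$
By (7) and the choice of $\lambda$, we get $h(x)\le\sigma_ix_i+3\Delta(x)$, which implies (8).

Lemma V.2 now applies. Since $n+1\le v$ and $n\ge cv$, the theorem follows. ∎

*Proof of Theorem IV.5.* Let $w=\mathbb E\max_s\zeta^\top\phi(s)$, where $\zeta$ is a standard Gaussian vector. We use two standard facts [Ver18, Chapters 7 and 11]. Sudakov's inequality gives $w\ge c\rho\sqrt{\log N_\rho}$. The Gaussian form of the Dvoretzky–Milman theorem gives, for every $n$, a $k\times n$ matrix $\Xi$ with
$$\Big|\max_s\phi(s)^\top\Xi x-w\|x\|_2\Big|\le C\sqrt n\,\|x\|_2\qquad\text{for all }x\in\mathbb R^n.$$

Let $n$ be the largest multiple of $300$ below $v$. Put $\tau=1/(8n)$, $\lambda=\tau/4$ and $\omega=\tau^2/8$. If the constant in the hypothesis is small enough, then $C\sqrt n/w\le\omega$. For $x\in E$, define $(\Lambda x)(s)=\lambda\phi(s)^\top\Xi x/w$. Then
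$$(1-\omega)\lambda\|x\|_2\le h(x)\le(1+\omega)\lambda\|x\|_2.$$
In particular, $h(x)\le1/3$ when $\|x\|_\infty\le1$.

The right side of (4) is nondecreasing in $H$, and $v^3\ge256n^2=4/\tau^2$ for large $v$. So it suffices to verify (5) for $\alpha=1-\tau^2/4$, for which $(1-\alpha)/\lambda=\tau$.

Fix $s$ and write $(\Lambda x)(s)=\lambda y^\top x$ with $y\in E$. The upper bound on $h$ gives $\|y\|_2\le1+\omega$. Let $e_i$ be the $i$th standard basis vector. By the Cauchy–Schwarz inequality, (5) holds for an index $i$ and a sign $\sigma$ if
$$\|y-\tau\sigma e_i\|_2\le\alpha(1-\omega).$$
If $\|y\|_2\le1/2$, this is true for every $i\in I$. Otherwise $\|y\|_1>1/2$, and (3) gives more than $\delta n$ indices $i\in I$ with $|y_i|\ge\tau$. For each of them, with $\sigma=\operatorname{sign}y_i$,
$$\|y-\tau\sigma e_i\|_2^2\le(1+\omega)^2-\tau^2=(1-\omega)^2-\tau^2/2\le\alpha^2(1-\omega)^2.$$
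Lemma V.2 completes the proof. ∎

## VI. Conclusion

For tile codings with $O(\log N)$ tilings, and with enough actions and a long enough horizon, the relaxed ALP on a conic cover is optimal up to a polynomial among all planners. With more tilings, adaptive inspection can save a factor of order $\log(2+t/\log N)$ in the exponent, and no more.

The bounds are asymptotic, and we have not optimized the constants. The hard MDPs have stochastic transitions that need not be factored, so the results are consistent with methods that exploit structure in the dynamics [GKPV03]. Two questions remain open: whether Theorem IV.1 holds for deterministic transitions, and what the best exponent in Theorem IV.5 is.

## References

[AJX20] P. Amortila, N. Jiang and T. Xie. A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv preprint, 2020.

[AKSS89] M. Ajtai, J. Komlós, W. Steiger and E. Szemerédi. Almost sorting in one round. *Advances in Computing Research* 5, 1989.

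[ARS02] R. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs and Combinatorics* 18, 2002.

[BGI+08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008. arXiv:0804.4666.

[dFVR03] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research* 51, 2003.

[dFVR04] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research* 29, 2004.

[DKWY20] S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[GKPV03] C. Guestrin, D. Koller, R. Parr and S. Venkataraman. Efficient solution algorithms for factored MDPs. *JAIR* 19, 2003.

[GLM+16] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing* 45, 2016.

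[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.

[LBS18] C. Lakshminarayanan, S. Bhatnagar and Cs. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control* 63, 2018.

[LSW20] T. Lattimore, Cs. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A* 13, 1972.

[SS85] P. Schweitzer and A. Seidmann. Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications* 110, 1985.

[SS20] R. Shariff and Cs. Szepesvári. Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*, 2020. arXiv:2007.06184.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

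[WAJ+21] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang and Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021. arXiv:2102.02049.

[WAS21] G. Weisz, P. Amortila and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

[WSG22] G. Weisz, Cs. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*, 2022. arXiv:2110.02195.

[Zan21] A. Zanette. Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. *ICML*, 2021.

[ZLKB19] A. Zanette, A. Lazaric, M. Kochenderfer and E. Brunskill. Limiting extrapolation in linear approximate value iteration. *NeurIPS*, 2019.
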